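\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def \F {\mathbb{F}}
\def \E {\mathbb{E}}
\def \Rlat {R_{\rm lat}}
\def \Rtd {R_{\rm TD}}

\begin{document}

\title{Fast Fading Can Cost a Factor of the In-Degree in Gaussian Relay Networks with Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multicast over Gaussian relay networks in which each node has orthogonal outgoing channels and receives a noisy sum of its incoming signals. For constant gains, Nam, Chung, and Lee showed that nested lattice codes let every relay remove its noise while losing only a bounded number of bits. We show that, in the worst case, no code can do this under fast fading. The gains are independent and identically distributed over edges and time, and are known to the receivers but not to the transmitters. If they have a bounded density and a finite second moment, then the infimum of the ratio of multicast capacity to the cut-set bound, over networks of in-degree at most $K$, is exactly $1/K$. This is the ratio guaranteed by time division with ordinary network coding. The networks that approach it are very large and operate at high signal-to-noise ratio. On the same networks with unit gains, lattice codes achieve almost $K$ times the fading capacity, even if the fading gains are uniform on $[1,1.01]$. For uniform phase fading, the infimum lies between $1/K$ and $4/K$. The main tool is a converse for one multiple-access channel. For bounded densities, it shows that decoding a function of the messages that is injective in each message gives no more degrees of freedom than decoding all of them.
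\end{abstract}

\section{Introduction} \label{SEC:Introduction}

A relay that hears several transmitters at once has three basic options. It can decode all their messages, which removes the noise but divides its capacity among them. It can quantize and forward, which avoids the division but passes the noise on. Or it can decode a function of the messages, which avoids both costs when a suitable code exists.

The first option reduces multicast to wireline network coding \cite{Ahlswede00} and can lose a factor equal to the in-degree. The second underlies the approximation theorems of \cite{ADT11,NNC11}, whose gap to the cut-set bound grows with the size of the network. The third was developed by Nazer and Gastpar \cite{NazerCase,NazerCF}. Nam, Chung, and Lee \cite{NCL} carried it out for all Gaussian \emph{relay networks with interference}, that is, networks with orthogonal transmission and additive reception. Their nested lattice codes lose at most $\log K$ bits at each receiver on a cut, where $K$ is the largest in-degree, and nothing at the other nodes. The depth of the network is therefore irrelevant to them.

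This guarantee requires the transmitted lattices to line up at each receiver, and so it requires precise knowledge of the gains at the transmitters. The first two options need no such knowledge. It is natural to ask whether some other code combines the rate of the lattice scheme with the robustness of random coding. The question is a way of asking whether structure is necessary, or only better than the random schemes tried so far. Nazer and Gastpar \cite[Sec.~II]{NazerCase} point out how hard it is to bound all random coding arguments, and they compare with the best known ones.

Earlier work gives evidence on both sides. Niesen and Whiting \cite{NiesenWhiting} showed that the lattice form of compute-and-forward loses degrees of freedom for almost all fixed channel matrices, and that another scheme, which uses the gains at the transmitters, restores them. For layered fading networks with broadcast, Niesen, Nazer, and Whiting \cite{NNW} obtained a gap independent of the depth, again using transmitter knowledge. Without that knowledge, Kolte, \"Ozg\"ur, and El Gamal \cite{Kolte} obtained a gap logarithmic in the depth. On the converse side, for networks with fixed gains, the gap to the cut-set bound can be linear in the number of nodes \cite{Courtade,WuOzgur}, and so can the error of any algorithm that estimates the capacity \cite{Wydaeghe}. These converses do not address the loss of alignment.

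We answer the question negatively for the networks of \cite{NCL} and find the exact worst-case loss. Let the gains be independent and identically distributed (i.i.d.) over edges and time, known at the receivers only, with a bounded density and a finite second moment. We construct networks of in-degree at most $K$ whose multicast capacity is at most $1/K+\epsilon$ times the cut-set bound, and at most $1/K+\epsilon$ times the lattice rate for unit gains. Time division always achieves $1/K$ of the cut-set bound. Hence, in the worst case, no physical-layer scheme improves on it. For uniform phase fading, we determine the loss within a factor of four. In neither model does the cut-set bound approximate the multicast capacity within a universal constant factor.

The proof has two parts. In a long chain of relays, there must be one whose noise has almost no influence on the end of the chain. We then show that whatever a fading receiver extracts without being influenced by its noise carries, summed over the transmitters, only the degrees of freedom of a single link (at most four links for phase fading).

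Several ingredients of the second part have earlier sources. That two distant inputs rarely collide under random gains is the basis of the aligned image sets method of Davoodi and Jafar \cite{Davoodi}. Replacing a relay's observation by an independent copy, using concentration of measure, goes back to Zhang \cite{Zhang} and was developed for Gaussian channels in \cite{WuOzgur,LiuOzgur}. Differentiating in an erasure probability is the idea of the area theorem \cite{Ashikhmin}. What we add is a way to combine them for arbitrary codes, through a genie that repeatedly refines a quantization of the inputs.

Section \ref{SEC:Model} describes the model. Section \ref{SEC:Main} states and proves the main theorem, with three lemmas deferred to the Appendix. Section \ref{SEC:Consequences} gives consequences for structured coding, and Section \ref{SEC:Conclusion} lists open questions.

\section{Fading relay networks with interference} \label{SEC:Model}

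\subsection{System model and notations}

A network is a finite directed graph with a source $s$, which has no incoming edge, and a set of destinations, which have no outgoing edges. As in \cite{NCL}, $\Delta(v)$ denotes the set of in-neighbors of $v$. A cut is a set $S$ of nodes that contains $s$ and omits some destination, and $\Gamma$ is the set of cuts. For $v\notin S$, put $\Delta_S(v)=\Delta(v)\cap S$, and let $\bar S^c$ be the set of $v\notin S$ with $\Delta_S(v)\neq\emptyset$.

Signals take values in $\F=\mathbb{R}$ or $\F=\mathbb{C}$, which we identify with $\mathbb{R}^\nu$, $\nu\in\{1,2\}$. Node $v$ receives
\begin{equation*}
Y_v^{(t)}=\sum_{u\in\Delta(v)} h_{u,v}^{(t)}X_{u,v}^{(t)}+Z_v^{(t)},\qquad t=1,\ldots,n.
\end{equation*}
All real components of the noises are independent standard normal variables. Edge $(u,v)$ has the power constraint $\frac1n\sum_t\E|X_{u,v}^{(t)}|^2\le \nu P_{u,v}$. The gains $h_{u,v}^{(t)}$ are i.i.d.\ over edges and time and independent of the noises. We consider two kinds of fading law and attach a number $\kappa$ to each.
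\begin{itemize}
\item[(A)] The gain has a bounded density on $\F$ and a finite second moment. Here $\kappa=1$.
\item[(B)] $\F=\mathbb{C}$ and the gain is uniform on the unit circle. Here $\kappa=4$.
\end{itemize}
Case (A) includes Rayleigh fading, Rician fading with any nonzero scattered part, and real gains uniform on any interval. The Gaussian model of \cite{NCL} is the case $\F=\mathbb{R}$ with all gains equal to one.

Logarithms are binary. The letter $c$ denotes positive constants that depend only on the in-degree bound $K$ and the fading law, and that may change from line to line. A single link has capacity $C_h(P)=\frac{\nu}{2}\E\log(1+|h|^2P)$. In both cases $\E\log|h|>-\infty$ and $\E|h|^2<\infty$, so
\begin{equation}
\left|C_h(P)-\tfrac{\nu}{2}\log P\right|\le c\qquad\text{for }P\ge1. \label{EQ:Link}
\end{equation}

\subsection{Coding and benchmarks}

The source transmits functions of a uniform message $W$. A relay transmits functions of its past received symbols and the past gains of its incoming edges. A destination decodes from its received block and from the collection $\mathbf{H}$ of \emph{all} gains in the network. The multicast capacity $C$ is the supremum of the rates at which every destination recovers $W$ with vanishing error probability.

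We compare $C$ with two quantities. The first is the cut-set bound
\begin{equation*}
\bar C=\sup\ \min_{S\in\Gamma} I(X_S;Y_{S^c}\mid X_{S^c},\mathbf{H}),
\end{equation*}
evaluated for one channel use. Here $X_S$ consists of the inputs of the nodes in $S$, and the supremum is over input laws that meet the power constraints and are independent of the gains. The second is the lattice rate
\begin{equation*}
\Rlat=\min_{S\in\Gamma}\sum_{v\in\bar S^c}\left[\frac{\nu}{2}\log\left(\left(\frac{1}{\sum_{u\in\Delta(v)}P_{u,v}}+1\right)\max_{u\in\Delta_S(v)}P_{u,v}\right)\right]^+ .
\end{equation*}
By \cite[Theorem 1]{NCL}, every rate below $\Rlat$ is achievable when all gains equal one. For $\F=\mathbb{C}$, that theorem is applied to the real and imaginary parts separately.

\section{The worst-case multicast capacity} \label{SEC:Main}

\begin{theorem} \label{TH:Main}
Fix $K\ge2$ and a fading law of kind (A) or (B).

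\noindent a) Every network with in-degrees at most $K$ satisfies $C\ge\bar C/K$.

\noindent b) For every $\epsilon>0$, there is an acyclic network with in-degrees at most $K$ such that
\begin{equation*}
0<C\le\left(\frac{\kappa}{K}+\epsilon\right)\min\{\bar C,\Rlat\}.
\end{equation*}
Thus the infimum of $C/\bar C$ over networks with in-degrees at most $K$ equals $1/K$ in case (A), and lies in $[1/K,4/K]$ in case (B).
\end{theorem}

\begin{remark}
Our lower bound on $\bar C$ in part b) uses independent inputs. The loss therefore has nothing to do with the beamforming gain that the cut-set bound allows.
\end{remark}

\begin{remark}
The networks in part b) are very large and have many destinations. We first choose a high power $P$ and then a depth of order $\exp(cP\log P)$; the number of nodes is more than exponential in the depth. Some growth with $P$ is necessary, because on a fixed graph quantization achieves $\bar C$ within a gap that does not depend on the powers \cite{ADT11,NNC11}.
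\end{remark}

We prove part a) first. Part b) occupies Sections \ref{SEC:MAC}--\ref{SEC:Ratio}.

\subsection{Lower bound} \label{SEC:Lower}

Give each incoming edge of each node its own fraction $1/K$ of the time, at $K$ times its average power. Channel coding turns edge $(u,v)$ into a link of rate $C_h(KP_{u,v})/K$. Network coding achieves the minimum cut of these links \cite{Ahlswede00}, so
\begin{equation*}
C\ge\Rtd\triangleq\frac1K\min_{S\in\Gamma}\sum_{v\in\bar S^c}\ \sum_{u\in\Delta_S(v)}C_h(KP_{u,v}).
\end{equation*}
For any input law, the Gaussian maximum entropy bound and the Cauchy--Schwarz inequality give
\begin{equation}
I(X_S;Y_{S^c}\mid X_{S^c},\mathbf{H})\le\sum_{v\in\bar S^c}\frac{\nu}{2}\,\E\log\Big(1+K\sum_{u\in\Delta_S(v)}|h_{u,v}|^2P_{u,v}\Big). \label{EQ:CutUB}
\end{equation}
Since $x\mapsto\log(1+x)$ is subadditive, $\bar C\le K\Rtd$. This proves part a).

\subsection{A converse for a fading MAC} \label{SEC:MAC}

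Consider $n$ uses of one multiple-access channel (MAC) with $K$ inputs,
\begin{equation*}
Y_t=h_t\cdot X_t+Z_t,\qquad h_t\cdot X_t=\sum_{u=1}^K h_t^uX_t^u .
\end{equation*}
Here subscripts denote time and superscripts denote transmitters. Thus $X_t\in\F^K$, the block of transmitter $u$ is $X^u$, the other blocks form $X^{-u}$, and $X$ is the whole array. The subscript $-t$ means all times except $t$. All random variables take values in standard Borel spaces. \emph{Fresh randomness} means randomness independent of everything introduced before.

\begin{theorem} \label{TH:MAC}
Let the fading law be of kind (A) or (B), and let $P\ge16$. Suppose that $\E\|X^u\|^2\le n\nu P$ for every $u$, and that $U$ is a random variable such that $(X,U)$ is independent of $(h,Z)$. Let $T$ be generated from $(Y,h,U)$ and fresh randomness, and put
\begin{equation*}
\eta=I(T;Y\mid X,h,U).
\end{equation*}
Then
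\begin{equation}
\sum_{u=1}^K I(X^u;T\mid X^{-u},h,U)\le n\,\Psi(P)+\lambda\sqrt{n\eta}, \label{EQ:MAC}
\end{equation}
where $\Psi(P)=\frac{\kappa\nu}{2}\log P+c\sqrt{\log P}\,\log\log P$, and $\lambda<\infty$ depends only on $K$, $P$, and the fading law.
\end{theorem}

The quantity $\eta$ measures the influence of the noise on $T$. For $T=Y$, each of the $K$ terms on the left of (\ref{EQ:MAC}) can be as large as $C_h(P)$. The inputs may be arbitrarily dependent, both across transmitters and over time. We may assume $\eta<\infty$.

Apart from its second moment, the fading law enters only through the next lemma. For $x\in\F^K$, let $|x|_{(\kappa)}$ be the $\kappa$-th largest modulus of its entries, taken to be zero if $K<\kappa$, and put $\sigma(x)=\max\{1,|x|_{(\kappa)}\}$.

\begin{lemma} \label{LEM:Ball}
For every $x\in\F^K$,
\begin{equation*}
\psi(x)\triangleq\E\, e^{-|h_t\cdot x|^2}\le c\,\frac{1+\ln\sigma(x)}{\sigma(x)^{\nu}} .
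\end{equation*}
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{APP:Ball}.
\end{IEEEproof}

\vspace{2mm}{\bf \em Genies}\vspace{2mm}

Let $b=\lceil\frac12\log P\rceil\ge2$. A \emph{cell of scale} $r\in\{0,\ldots,b\}$ is a cube $2^r(k+[0,1)^\nu)$ with $k\in\mathbb{Z}^\nu$. A \emph{genie} is a random variable $G$, generated from $(X,U)$ and fresh randomness, that specifies
\begin{itemize}
\item the variable $U$,
\item a scale $r_t\in\{0,\ldots,b\}$ for each time $t$, and
\item the cell of scale $r_t$ that contains $X_t^u$, for all $u$ and $t$.
\end{itemize}
It may contain further information. Its \emph{potential} is
\begin{equation*}
\Phi(G)=\nu\sum_{t=1}^n\E\, r_t .
\end{equation*}
For every genie, $(X,G)$ is independent of $(h,Z)$, the Markov chain $X\to(Y,h,G)\to T$ holds, and $I(T;Y\mid X,h,G)=\eta$.

The next lemma says that, if $\eta$ is small, then $T$ adds little to a second output drawn with independent noise.

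\begin{lemma} \label{LEM:Fresh}
Let $Y'_t=h_t\cdot X_t+Z'_t$, where $Z'$ is a fresh copy of $Z$. For every genie $G$,
\begin{equation*}
I(X;T\mid Y',h,G)\le\delta\triangleq c\sqrt{nP\eta}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{APP:Fresh}.
\end{IEEEproof}

It follows that $T$ can contain only information that is redundant across time. We state this for a slightly modified output, which has an erasure symbol $*$.

\begin{lemma} \label{LEM:Aux}
There is $\tau>0$, depending only on $K$, $P$, and the fading law, with the following property. For every genie $G$, there are outputs $V_t\in\F\cup\{*\}$, each drawn from $(X_t,h_t,G)$ with its own fresh randomness, such that

\noindent a) $\Pr\{V_t=*\}\le1/b$ and $\E\big[|V_t-h_t\cdot X_t|^2;\,V_t\ne*\big]\le2\nu$;

\noindent b) $I(X;V\mid h,G)\le\Phi(G)+cn$;

\noindent c) $I(X;T\mid h,G)\le I(X;V\mid h,G)-\sum_tI(X_t;V_t\mid V_{-t},h,G)+n+2\delta/\tau$.
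\end{lemma}

\begin{IEEEproof}
See Appendix \ref{APP:Aux}.
\end{IEEEproof}

\vspace{2mm}{\bf \em Refining a genie}\vspace{2mm}

We now come to the central step. One drop in potential controls both the information left in $T$ and the cost of a finer genie.

\begin{lemma} \label{LEM:Refine}
For every genie $G$, there is a genie $G'$ that contains $G$, has $\Phi(G')\le\Phi(G)$, and satisfies
\begin{align}
I(X;T\mid h,G)&\le\Phi(G)-\Phi(G')+cn\log b+2\delta/\tau, \label{EQ:Left}\\
\sum_{u=1}^KI(X^u;G'\mid X^{-u},G)&\le\kappa\big(\Phi(G)-\Phi(G')\big)+cn\log b. \label{EQ:Cost}
\end{align}
\end{lemma}

\begin{IEEEproof}
Take $V$ from Lemma \ref{LEM:Aux}. Let $\tilde X$ be a conditionally independent copy of $X$ given $(V,h,G)$, so that $(\tilde X,V,h,G)$ has the same law as $(X,V,h,G)$. Define
\begin{equation*}
D_t=X_t-\tilde X_t,\qquad r'_t=\min\{r_t,\lceil\log\sigma(D_t)\rceil\},\qquad \Phi'=\nu\sum_t\E\, r'_t .
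\end{equation*}
Both $X$ and $\tilde X$ lie in the cells specified by $G$, so $\sigma(D_t)\le\sqrt{\nu}\,2^b$.

\emph{Step 1: the difference $D_t$ is informative about the gains.}
Let $\chi_t$ be the indicator of $\{V_t\neq*\}$. Applying part a) of Lemma \ref{LEM:Aux} to both $X$ and $\tilde X$ gives $\E[\chi_t|h_t\cdot D_t|^2]\le8\nu$.

The quantity $I(h_t;D_t,\chi_t)$ is the average divergence of the conditional law of $h_t$ from its prior. When $\chi_t=0$, we bound this divergence below by zero. When $\chi_t=1$, we use the Donsker--Varadhan inequality with the test function $-|h_t\cdot D_t|^2$. This yields
\begin{equation*}
I(h_t;D_t)+1\ge I(h_t;D_t,\chi_t)\ge-8\nu\log e-\E[\chi_t\log\psi(D_t)].
\end{equation*}
By Lemma \ref{LEM:Ball}, $-\log\psi(D_t)\ge\nu r'_t-c\log b$. Moreover, $\E[(1-\chi_t)r'_t]\le b\Pr\{V_t=*\}\le1$. Hence
\begin{equation}
\sum_tI(h_t;D_t)\ge\Phi'-cn\log b. \label{EQ:Gains}
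\end{equation}

\emph{Step 2: a bound at each time.}
Let $E_t=(V_{-t},h_{-t},G)$. The vector $h_t$ is independent of $(X_t,E_t)$, and hence also of $(\tilde X_t,E_t)$. Therefore
\begin{align*}
I(X_t;V_t\mid h_t,E_t)&\ge I(X_t;\tilde X_t\mid h_t,E_t)=I(X_t;\tilde X_t,h_t\mid E_t)\\
&\ge I(X_t;h_t\mid\tilde X_t,E_t)=I(h_t;X_t,\tilde X_t,E_t)\ge I(h_t;D_t),
\end{align*}
where the first inequality is data processing. With (\ref{EQ:Gains}) and parts b) and c) of Lemma \ref{LEM:Aux}, this proves (\ref{EQ:Left}) with $\Phi'$ in place of $\Phi(G')$.

\emph{Step 3: a bound for the whole block.}
Similarly, $h$ is independent of $(X,G)$ and of $(\tilde X,G)$, so
\begin{equation*}
I(X;V\mid h,G)\ge I(X;\tilde X,h\mid G)=I(X;\tilde X\mid G)+I(h;X,\tilde X,G).
\end{equation*}
The $h_t$ are independent, so the last term is at least $\sum_tI(h_t;D_t)$. By (\ref{EQ:Gains}) and part b) of Lemma \ref{LEM:Aux},
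\begin{equation}
I(X;\tilde X\mid G)\le\Phi(G)-\Phi'+cn\log b. \label{EQ:Overlap}
\end{equation}

\emph{Step 4: the new genie.}
Redraw $\tilde X$ from its conditional law given $(X,G)$, using fresh randomness, and recompute $r'$. This detaches $\tilde X$ from the actual gains. It preserves the law of $(X,\tilde X,G)$, and hence both $\Phi'$ and (\ref{EQ:Overlap}). Let $Q^u$ list the cells of scale $r'_t$ that contain $X_t^u$, $t=1,\ldots,n$, and let $Q=(Q^1,\ldots,Q^K)$. Then $G'=(G,r',Q)$ is a genie with scales $r'_t$ and potential $\Phi'\le\Phi(G)$.

Since $Q^{-u}$ is a function of $(X^{-u},r')$,
\begin{align*}
\sum_uI(X^u;G'\mid X^{-u},G)&\le KH(r')+\sum_uH(Q^u\mid Q^{-u},r',G)\\
&\le KH(r')+H(Q\mid r',G).
\end{align*}
Since $Q$ is a function of $(X,r')$,
\begin{align*}
H(Q\mid r',G)&=I(Q;\tilde X\mid r',G)+H(Q\mid\tilde X,r',G)\\
&\le I(X;\tilde X\mid G)+H(r')+H(Q\mid\tilde X,r',G).
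\end{align*}
To bound the last entropy, we describe $Q$ one time index at a time. If $r'_t=r_t$, the cells are already in $G$. Otherwise $2^{r'_t}\ge\sigma(D_t)$, so all but at most $\kappa-1$ transmitters have $|D_t^u|\le2^{r'_t}$. Naming the exceptions takes $K$ bits. The new cell of each exception takes $\nu(r_t-r'_t)$ bits, given its old cell. For each other transmitter, $\tilde X_t^u$ leaves at most $3^\nu$ possible cells. Thus
\begin{equation*}
H(Q\mid\tilde X,r',G)\le(\kappa-1)\big(\Phi(G)-\Phi'\big)+cn.
\end{equation*}
Together with (\ref{EQ:Overlap}) and $H(r')\le n\log(b+1)$, this proves (\ref{EQ:Cost}).
\end{IEEEproof}

\vspace{2mm}{\bf \em Proof of Theorem \ref{TH:MAC}}\vspace{2mm}

Let $G_0$ consist of $U$ and the cells of scale $b$, so that $\Phi(G_0)=n\nu b$. Since $4^b\ge P$, the integer coordinates of these cells have a bounded second moment on average over $t$. Their joint entropy is therefore at most $cn$.

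Apply Lemma \ref{LEM:Refine} repeatedly to obtain $G_1,G_2,\ldots$. The potentials are nonnegative and nonincreasing, so some $k<\lceil\sqrt b\,\rceil$ satisfies $\Phi(G_k)-\Phi(G_{k+1})\le n\nu\sqrt b$. As $h$ is independent of $(X,G_k)$,
\begin{equation*}
\sum_uI(X^u;T\mid X^{-u},h,U)\le\sum_uI(X^u;G_k\mid X^{-u},U)+K\,I(X;T\mid h,G_k).
\end{equation*}
By the chain rule and (\ref{EQ:Cost}), the first sum on the right is at most $cn+\kappa n\nu b+ckn\log b$. By (\ref{EQ:Left}), the second term is at most $K(n\nu\sqrt b+cn\log b+2\delta/\tau)$. Since $b\le\frac12\log P+1$, we obtain (\ref{EQ:MAC}) with $\lambda=c\sqrt P/\tau$. \hfill$\Box$

\subsection{The network} \label{SEC:Network}

The construction has a power $P\ge16$ and two integer parameters $L,m\ge2$.

A \emph{chain} is a path $v_1\to v_2\to\cdots\to v_L$ with additional incoming edges, called \emph{ports}. Node $v_1$ has $K$ ports and each later node has $K-1$. Every node of the chain thus has in-degree $K$, and there are $J=(K-1)L+1$ ports, numbered $1,\ldots,J$. The network has three stages.
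\begin{itemize}
\item The source has an edge to each of $Jm$ \emph{feeders} $p_{j,i}$, where $1\le j\le J$ and $1\le i\le m$.
\item There is one chain for each $a\in\{1,\ldots,m\}^J$. Its port $j$ comes from the feeder $p_{j,a_j}$.
\item A \emph{line in direction $j$} is a set of $m$ vectors $a$ that agree outside coordinate $j$. Every line, in every direction, has its own path of \emph{collectors} $q_1\to\cdots\to q_m$. Collector $q_i$ also has an edge from the last node of the chain of that line with $a_j=i$. Node $q_m$ is a destination.
\end{itemize}
Edges between collectors have power $P^m$, and all other edges have power $P$. The network is acyclic, and its in-degrees are at most $K$.

Consider a cut that omits the destination of a line in direction $j$. If the cut contains a collector of this line, then an edge of power $P^m$ crosses it. Otherwise, consider for each $i$ the path from $s$ through $p_{j,i}$, port $j$, and the corresponding chain to $q_i$. These $m$ paths share only $s$, and each crosses the cut. Hence $m$ edges with distinct heads cross it. We evaluate $\bar C$ with independent Gaussian inputs and use (\ref{EQ:Link}) to get
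\begin{equation}
\min\{\bar C,\Rlat\}\ge m\left(\tfrac{\nu}{2}\log P-c\right). \label{EQ:Bench}
\end{equation}

\subsection{Upper bound on the multicast rate} \label{SEC:Upper}

Fix a sequence of codes of rate $R$ with vanishing error probability. For a given chain, let $A_j$ be the block received by the feeder of its port $j$, let $A=(A_1,\ldots,A_J)$, and let $F$ be the block received by its last node. For chain $a$, put
\begin{equation*}
I_j(a)=I(A_j;F\mid A_{-j},\mathbf{H}).
\end{equation*}
We write $\langle\cdot\rangle$ for the average over all chains.

\vspace{2mm}{\bf \em Every port must carry information}\vspace{2mm}

The $m$ chains of a line in direction $j$ share the same $A_{-j}$. Give the destination of this line $A_{-j}$ and the $m$ blocks $F$. The blocks in $A_{-j}$ are the outputs of $J-1$ separate links from the source, so $I(W;A_{-j}\mid\mathbf{H})\le(J-1)nC_h(P)$. Given $W$, $\mathbf{H}$, and all feeder blocks, the $m$ blocks $F$ are independent, and the law of each depends only on $\mathbf{H}$ and its own feeders. Fano's inequality therefore gives
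\begin{equation*}
nR\le(J-1)nC_h(P)+\sum_{a\text{ in the line}}I_j(a)+o(n).
\end{equation*}
The lines in direction $j$ partition the chains. Averaging over them, we obtain for every $j$
\begin{equation}
nR\le(J-1)nC_h(P)+m\langle I_j\rangle+o(n). \label{EQ:Port}
\end{equation}

\vspace{2mm}{\bf \em Some relay passes on little noise}\vspace{2mm}

In a given chain, let $X[\ell]$ be the array of inputs to $v_\ell$, and let $Y[\ell]$ be the block it receives. Let $B_\ell$ consist of the blocks $A_j$ for the ports of $v_{\ell+1},\ldots,v_L$. Define
\begin{equation*}
w_\ell=I(X[\ell];F\mid B_\ell,\mathbf{H}),\qquad \eta_\ell=I(Y[\ell];F\mid X[\ell],B_\ell,\mathbf{H}).
\end{equation*}
For $\ell<L$, the block $F$ is a function of $(Y[\ell],B_\ell,\mathbf{H})$ and the noises at later nodes. It depends on this triple only through $(X[\ell+1],B_{\ell+1},\mathbf{H})$, which is a function of the triple. Hence
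\begin{equation*}
w_\ell+\eta_\ell=I(Y[\ell];F\mid B_\ell,\mathbf{H})\le I(Y[\ell],B_\ell;F\mid B_{\ell+1},\mathbf{H})=w_{\ell+1}.
\end{equation*}
Also, $w_L=I(X[L];Y[L]\mid\mathbf{H})\le cn\log P$. Summing over $\ell$ and averaging over chains, we find a level $\ell<L$ with
\begin{equation}
\langle\eta_\ell\rangle\le\frac{cn\log P}{L-1}. \label{EQ:Quiet}
\end{equation}

\vspace{2mm}{\bf \em Applying the MAC converse}\vspace{2mm}

Fix this level and write $X=X[\ell]$. To each input $u$ of $v_\ell$ we assign a port $j(u)$. If the input is itself a port, we take that port. If it is the edge from $v_{\ell-1}$, we take the first port of $v_1$.

Let $j=j(u)$. Then $B_\ell$ is part of $A_{-j}$. Moreover, $X^{-u}$ is a function of $A_{-j}$, $\mathbf{H}$, and the noises at $v_1,\ldots,v_{\ell-1}$, so it is conditionally independent of $A_j$ given $(A_{-j},\mathbf{H})$. It follows that
\begin{align*}
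I_j(a)&\le I(A_j;F\mid A_{-j},X^{-u},\mathbf{H})\\
&\le I(A,X^u;F\mid X^{-u},B_\ell,\mathbf{H})=I(X^u;F\mid X^{-u},B_\ell,\mathbf{H}),
\end{align*}
where the equality uses the Markov chain $A\to(X,B_\ell,\mathbf{H})\to F$.

Now apply Theorem \ref{TH:MAC} to the MAC at $v_\ell$. Take $T=F$, and let $U$ consist of $B_\ell$ and all gains other than those into $v_\ell$. No directed path leads from $v_\ell$ to a feeder or to an earlier node of the chain, so $(X,U)$ is independent of the gains and the noise at $v_\ell$. The noises at later nodes are the fresh randomness. We obtain
\begin{equation*}
\sum_{u=1}^KI_{j(u)}(a)\le n\Psi(P)+\lambda\sqrt{n\eta_\ell}.
\end{equation*}
Average this over chains, using (\ref{EQ:Quiet}) and the concavity of the square root. Then add the $K$ inequalities (\ref{EQ:Port}) with $j=j(u)$ and let $n\to\infty$. The result is
\begin{equation}
\frac{C}{m}\le\frac{\Psi(P)}{K}+\frac{\lambda}{K}\sqrt{\frac{c\log P}{L-1}}+\frac{(J-1)C_h(P)}{m}. \label{EQ:Final}
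\end{equation}

\subsection{Ratio between the bounds} \label{SEC:Ratio}

Given $P$, choose $L$ so that the second term of (\ref{EQ:Final}) is at most one. This is possible because $\lambda$ depends on neither $L$ nor $m$. Then choose $m$ so that the third term is at most one. By (\ref{EQ:Bench}), for large $P$,
\begin{equation*}
\frac{C}{\min\{\bar C,\Rlat\}}\le\frac{\Psi(P)/K+2}{\frac{\nu}{2}\log P-c}.
\end{equation*}
The right side tends to $\kappa/K$ as $P\to\infty$. Finally, $C>0$ by part a). This completes the proof of Theorem \ref{TH:Main}.

\section{Consequences for structured codes} \label{SEC:Consequences}

\subsection{The structural gain}

Let $C_1$ denote the multicast capacity of a network when all its gains are set to one.

\begin{corollary} \label{COR:Static}
Suppose that the fading law is of kind (A) or (B) and that $|h|\ge1$ almost surely. The supremum of $C_1/C$ over networks with in-degrees at most $K$ and $C>0$ equals $K$ in case (A), and lies in $[K/4,K]$ in case (B).
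\end{corollary}

\begin{IEEEproof}
Since $|h|\ge1$, we have $C_h(P)\ge\frac{\nu}{2}\log(1+P)$. Applying (\ref{EQ:CutUB}) with unit gains then gives $C_1\le K\Rtd\le KC$. The lower bound follows from $C_1\ge\Rlat$ and part b) of Theorem \ref{TH:Main}.
\end{IEEEproof}

For example, making every gain larger by a random amount of at most one percent can divide the capacity by almost $K$, although the receivers know the gains exactly. If each transmitter were told the current gains of its own edges, it could divide by them without exceeding its power, and $C_1$ would be achievable again.

\begin{remark}
Corollary \ref{COR:Static} gives one precise meaning to the claim that structured codes outperform random ones. With independent circularly symmetric Gaussian inputs, the usual rate expressions for decoding and for quantizing at the relays do not depend on the phases of the gains. Theorem \ref{TH:Main} bounds every scheme whose rate survives uniform phase fading, whatever its form. On our networks, the lattice scheme of \cite{NCL} exceeds all such schemes by a factor arbitrarily close to $K/4$ or larger. Against schemes whose rate survives real gains uniform on $[1,1.01]$, the factor approaches $K$.
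\end{remark}

\subsection{Computation over a fading MAC}

Theorem \ref{TH:MAC} also limits computation in a single hop. The function below may depend on the gains, as the decoded equation does in compute-and-forward \cite{NazerCF}.

\begin{corollary} \label{COR:Compute}
Consider a MAC with $K$ transmitters of power $P\ge16$ and fading of kind (A) or (B) known only to the receiver. The transmitters hold independent uniform messages $W_u$ of rates $R_u$. Suppose that the receiver decodes, with vanishing error probability, a function $f_n(W_1,\ldots,W_K,h)$ that is injective in each message when its other arguments are fixed. Then
\begin{equation*}
\sum_{u=1}^KR_u\le\frac{\kappa\nu}{2}\log P+c\sqrt{\log P}\,\log\log P .
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Let $T$ be the receiver's estimate. We may assume that it lies in the range of $f_n(\cdot,h)$, whose size is at most exponential in $n$. By Fano's inequality,
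\begin{equation*}
\eta\le H(T\mid X,h)=H(T\mid W_1,\ldots,W_K,h)=o(n).
\end{equation*}
Injectivity and Fano's inequality also give
\begin{equation*}
nR_u\le I(W_u;T\mid W_{-u},h)+o(n)\le I(X^u;T\mid X^{-u},h)+o(n).
\end{equation*}
Now apply Theorem \ref{TH:MAC} with $U$ constant.
\end{IEEEproof}

In case (A), time division attains the leading term while delivering every message. With unit gains, nested lattice codes attain $K$ times that term.

\section{Conclusion} \label{SEC:Conclusion}

For i.i.d.\ fading with a bounded density and a finite second moment, known only at the receivers, the worst-case multicast capacity of relay networks with interference is exactly $1/K$ of the cut-set bound. The freedom from noise accumulation that lattice codes provide for constant gains therefore cannot, in general, be recovered by any other code under such fading.

Three questions remain open. The constant for phase fading is determined only within a factor of four. Our chains have a depth exponential in $P$, and we do not know whether a polynomial depth suffices. Finally, the proof uses a new gain in every channel use and a network with many destinations. It covers neither block fading nor the layered single-destination networks of \cite{NNW,Kolte}.

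\appendices

\section{Proof of Lemma \ref{LEM:Ball}} \label{APP:Ball}

Write $\sigma=\sigma(x)$. Since $\psi\le1$, we may assume $\sigma=|x|_{(\kappa)}>1$.

In case (A), condition on all gains except the one that multiplies the largest entry of $x$. Then $h_t\cdot x$ has a density bounded by $c\sigma^{-\nu}$, and $e^{-|z|^2}$ is integrable over $\F$.

In case (B), the characteristic function of $h_t\cdot x$ at $\xi\in\mathbb{R}^2$ is $\prod_uJ_0(|x^u||\xi|)$. The Bessel function satisfies $|J_0(y)|\le\min\{1,y^{-1/2}\}$, and at least four entries of $x$ have modulus $\sigma$ or more. The identity
\begin{equation*}
e^{-|z|^2}=\frac1{4\pi}\int_{\mathbb{R}^2}e^{-|\xi|^2/4}e^{i\langle\xi,z\rangle}\,d\xi
\end{equation*}
therefore gives
\begin{equation*}
\psi(x)\le\frac12\int_0^\infty e^{-y^2/4}\min\{1,(\sigma y)^{-2}\}\,y\,dy\le c\,\frac{1+\ln\sigma}{\sigma^2}.
\end{equation*}
For the last step, split the integral at $1/\sigma$ and $1$. \hfill$\Box$

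\section{Proof of Lemma \ref{LEM:Fresh}} \label{APP:Fresh}

Fix the values of $(h,G)$ and omit them from the notation. In this proof, information is measured in nats. Write $hx=(h_t\cdot x_t)_{t\le n}$. Any two arrays $x,x'$ in the cells specified by $G$ satisfy $\|hx-hx'\|\le\Lambda$, where
\begin{equation*}
\Lambda^2=\nu K4^b\sum_t\|h_t\|^2 .
\end{equation*}
In particular, $I(X;Y)=I(X;Y')$ is finite. By the Markov chain $X\to Y\to T$ and the chain rule,
\begin{align*}
I(X;Y)&=I(X;T)+I(X;Y\mid T),\\
I(X;Y')+I(X;T\mid Y')&=I(X;T)+I(X;Y'\mid T).
\end{align*}
Subtracting gives
\begin{equation}
I(X;T\mid Y')=I(X;Y'\mid T)-I(X;Y\mid T). \label{EQ:Diff}
\end{equation}

Let $\mu_T$ be the conditional law of $X$ given $T$, and let $\varphi_n$ be the density of $Z$. Define
\begin{equation*}
\iota_T(x,y)=\ln\frac{\varphi_n(y-hx)}{\int\varphi_n(y-hx')\,\mu_T(dx')} .
\end{equation*}
Then $I(X;Y'\mid T)=\E\,\iota_T(X,Y')$. For each $y$, the measure $e^{\iota_T(x,y)}\mu_T(dx)$ is a probability measure. The true law of $X$ given $(T,Y)$ has nonnegative divergence from this measure at $y=Y$, which shows that $I(X;Y\mid T)\ge\E\,\iota_T(X,Y)$.

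The gradient of $\iota_T(x,y)$ in $y$ is $hx$ minus an average of points $hx'$. So $\iota_T(x,\cdot)$ is $\Lambda$-Lipschitz. We use the following standard consequence of Gaussian concentration \cite{BLM}: if $\gamma$ is a Gaussian law with identity covariance, $f$ is $\Lambda$-Lipschitz, and $D(\pi\|\gamma)<\infty$, then
\begin{equation*}
\int f\,d\gamma-\int f\,d\pi\le\Lambda\sqrt{2D(\pi\|\gamma)} .
\end{equation*}
Take $\gamma$ and $\pi$ to be the laws of $Y'$ and $Y$ given $(X,T)$. Here $\gamma$ is also the law of $Y$ given $X$ alone, so the average of $D(\pi\|\gamma)$ is $I(T;Y\mid X)$. By (\ref{EQ:Diff}) and concavity,
\begin{equation*}
I(X;T\mid Y')\le\Lambda\sqrt{2I(T;Y\mid X)} .
\end{equation*}
Finally, average over $(h,G)$, using the Cauchy--Schwarz inequality and $\E\Lambda^2\le cnP$. \hfill$\Box$

\section{Proof of Lemma \ref{LEM:Aux}} \label{APP:Aux}

Let $\varphi$ be the density of $Z_t$. Let $x_t^\circ\in\F^K$ consist of the corners of the cells that $G$ specifies at time $t$, and put $z_t=h_t\cdot x_t^\circ$. Then
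\begin{equation}
|h_t\cdot X_t-z_t|\le\sqrt{\nu K}\,2^{r_t}\|h_t\|. \label{EQ:Radius}
\end{equation}

Suppose that an output $V_t^0$ has a conditional density at most $2\varphi(\cdot-h_t\cdot X_t)$ given $(X,h,G)$. Its mean squared distance from $h_t\cdot X_t$ is then at most $2\nu$, and its conditional differential entropy is at least $-\log(2\varphi(0))$. By (\ref{EQ:Radius}), its second moment about $z_t$ is at most $c4^{r_t}(1+\|h_t\|)^2$. Hence, for fixed values of $(h,G)$,
\begin{equation}
I(X_t;V_t^0)\le\nu r_t+\nu\log(1+\|h_t\|)+c_1, \label{EQ:Letter}
\end{equation}
where $c_1>0$ depends only on $K$ and $\nu$.

\vspace{2mm}{\bf \em Construction}\vspace{2mm}

Choose $\beta$ so that
\begin{equation}
\E\big[\nu b+\nu\log(1+\|h_t\|)+c_1;\ \|h_t\|>\beta\big]\le1. \label{EQ:Tail}
\end{equation}
Since the gains have a finite second moment, $\beta=c\sqrt b$ suffices. Call time $t$ \emph{regular} if $\|h_t\|\le\beta$. Put
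\begin{equation*}
\tau=\min\Big\{\frac1b,\ \inf\big\{\varphi(w):|w|\le\sqrt{\nu K}\,2^b\beta+\sqrt{\nu}\big\}\Big\},
\end{equation*}
so that $\exp(-cP\log P)\le\tau\le\frac12$.

Let $\omega_t$ be the uniform density on $z_t+[0,1)^\nu$. At a regular time, (\ref{EQ:Radius}) gives $\varphi(\cdot-h_t\cdot X_t)\ge\tau\omega_t$, and we draw $V_t^0$ from the density
\begin{equation*}
\frac{\varphi(\cdot-h_t\cdot X_t)-\tau\omega_t}{1-\tau}.
\end{equation*}
At the other times, we draw $V_t^0$ from $\varphi(\cdot-h_t\cdot X_t)$. Both densities are at most $2\varphi(\cdot-h_t\cdot X_t)$. For $0\le\theta\le\tau$, obtain $V^\theta$ from $V^0$ by erasing each regular time independently with probability $\theta$.

Every $V^\theta$ satisfies part a). It also satisfies part b), by (\ref{EQ:Letter}) and the conditional independence of its coordinates. It remains to choose $\theta$ so that part c) holds.

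\vspace{2mm}{\bf \em Choice of the erasure probability}\vspace{2mm}

The function $g(\theta)=I(T;V^\theta\mid h,G)$ is nonincreasing, and $g(0)\le I(T;X\mid h,G)$. Replacing each erasure in $V^\tau$ by a sample from $\omega_t$ requires only $(h,G)$, and it produces an output with the conditional law of $Y'$. Hence Lemma \ref{LEM:Fresh} gives
\begin{equation}
g(\tau)\ge I(T;Y'\mid h,G)\ge I(T;X\mid h,G)-\delta. \label{EQ:Area}
\end{equation}
In particular, $g(0)-g(\tau)\le\delta$.

Write $I_*$ for mutual information at fixed values of $(h,G)$. The quantity $I_*(T;V^\theta)$ is affine in the erasure probability of each coordinate. Differentiating, and then integrating over $\theta$, gives
\begin{equation*}
g(0)-g(\tau)=\int_0^\tau\E\sum_{t\text{ regular}}I_*(T;V_t^0\mid V_{-t}^\theta)\,d\theta .
\end{equation*}
Choose $\theta$ at which the integrand is at most $\delta/\tau$, and let $V=V^\theta$. At a regular time, $I_*(T;V_t\mid V_{-t})\le I_*(T;V_t^0\mid V_{-t})$. At any other time, $I_*(T;V_t\mid V_{-t})\le I_*(X_t;V_t^0)$, to which (\ref{EQ:Letter}) and (\ref{EQ:Tail}) apply. Therefore
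\begin{equation}
\sum_tI(T;V_t\mid V_{-t},h,G)\le\delta/\tau+n. \label{EQ:Extr}
\end{equation}

Given $(X,h,G)$, the variables $T,V_1,\ldots,V_n$ are independent. Consequently, $I_*(T;V)=I_*(X;V)-I_*(X;V\mid T)$ and
\begin{align*}
I_*(X;V\mid T)&=\sum_tI_*(X;V_t\mid V_1,\ldots,V_{t-1},T)\\
&\ge\sum_tI_*(X;V_t\mid V_{-t},T)\\
&=\sum_t\big[I_*(X_t;V_t\mid V_{-t})-I_*(T;V_t\mid V_{-t})\big].
\end{align*}
Averaging over $(h,G)$ and using (\ref{EQ:Extr}), we get
\begin{equation*}
g(\theta)\le I(X;V\mid h,G)-\sum_tI(X_t;V_t\mid V_{-t},h,G)+n+\delta/\tau .
\end{equation*}
By (\ref{EQ:Area}), $I(X;T\mid h,G)\le g(\theta)+\delta$. Since $\delta\le\delta/\tau$, part c) follows. \hfill$\Box$

\end{document}
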